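# Sharp regret terms for wild prediction rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk showed that, in on-line square-loss regression, one can compete with a $p$-uniformly convex Banach space of prediction rules with a regret term of $O(N^{-1/p})$. We sharpen this theorem in three ways. First, for every Banach function space we identify the exact coefficient with which a rule's norm enters the root-mean-square error. This gives the exact minimax regret for the space of $p$-summable sequences at every horizon. Second, for $p>2$ we replace uniform convexity by a necessary and sufficient condition and prove under it the small-loss bound asked for by Rakhlin and Sridharan. Third, the algorithm achieving this bound has a smaller regret term, down to $O(N^{-2/(p+2)})$, when the rule's errors are partly due to noise. A matching lower bound covers the whole range.

## 1 Introduction

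In this section the reader may think of predicting labels $y_n\in[-Y,Y]$ of objects $x_n\in[0,1]$, in competition with rules $D$ that are more irregular than a Brownian path. The regret is our average square loss over $N$ rounds minus that of $D$. The main theorem of Vovk [17] concerns a Banach space $\mathcal F$ of rules that is $p$-uniformly convex, $p\ge2$, and whose unit ball consists of functions bounded by $\mathbf c$. It bounds the regret, for all $N$ and all $D\in\mathcal F$, by

$$
40\,Y\sqrt{\mathbf c^2+1}\,\bigl(\|D\|+Y\bigr)N^{-1/p}. \tag{1}
$$

Its proof allows $4\times8.68^{1-1/p}$ in place of $40$.

The worst-case order in $N$ is now well understood. Srebro, Sridharan and Tewari [14] relate it to martingale type. Rakhlin and Sridharan [11] show that $N^{-1/p}$ is the right order, up to logarithms, for classes of sequential entropy $\epsilon^{-p}$, $p>2$. Block, Dagan and Rakhlin [3] give upper bounds without logarithms in terms of the sequential fat-shattering dimension. Explicit algorithms for Hölder and Besov spaces appear in [6, 8]. We go beyond the worst-case order in three directions.

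The first is the constant. For Hilbert spaces, Cesa-Bianchi, Long and Warmuth [4] proved that the root-mean-square error of tuned gradient descent exceeds that of $D$ by at most $\mathbf c\|D\|N^{-1/2}$, and that this is exactly optimal. In uniformly convex spaces, mirror descent gives such bounds up to constant factors (cf. [15]). Theorem 1 gives the exact coefficient for every space. As a consequence, for $p>2$ the factor $40$ in (1) drops asymptotically to $2(p/(p-1))^{1/p}$. For subspaces of $L^p$ it drops to $2$, which is optimal.

The second is the dependence on the total loss $L^*$ of $D$ when there is no convexity. For entropy $\epsilon^{-p}$, $p>2$, Rakhlin and Sridharan bound the total regret by $O(\sqrt{L^*M}+M)$ with $M=N^{1-1/(p-1)}\log N$. They ask whether $M=N^{1-2/p}$ is attainable ([11], Theorem 3 and Remark 1). Theorem 2 shows that it is. Its assumption holds for every space that admits a bound of the form (1).

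The third is the exponent. Suppose the conditional means of the labels are at root-mean-square distance $\Delta$ from $D$. Theorem 3 gives a regret term of order

$$
\Delta^{1-2/p}N^{-1/p}+N^{-2/(p+2)}
$$

with no independence assumptions and no knowledge of $\Delta$. Theorem 4 shows that this is optimal. The closest result we know is the bound $\min(\Delta^2,N^{-1/p})+N^{-2/(p+2)}$ of Rakhlin, Sridharan and Tsybakov ([13], Theorem 5), proved for i.i.d. examples under the weaker assumption of empirical entropy $\epsilon^{-p}$. Ours is smaller by a power of $N$ whenever $\Delta=N^{-\beta}$ with $0<\beta<1/(p+2)$.

We make no claims about computational efficiency. The results are stated in §§2–3, the geometric tools are developed in §4, and the theorems are proved in §§5–7.

## 2 Main results

The object space $\mathbf X$ is an arbitrary non-empty set, and the game is that of [17].

> FOR $n=1,2,\dots$:
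> Reality chooses $x_n\in\mathbf X$; Predictor chooses $\mu_n\in\mathbb R$; Reality chooses $y_n\in[-Y,Y]$.
> END FOR.

The root-mean-square errors of Predictor and of a rule $D:\mathbf X\to\mathbb R$ are

$$
\Lambda_N:=\Bigl(\frac1N\sum_{n=1}^N(y_n-\mu_n)^2\Bigr)^{1/2},\qquad
\ell_N(D):=\Bigl(\frac1N\sum_{n=1}^N(y_n-D(x_n))^2\Bigr)^{1/2}.
$$

The regret is $R_N(D):=\Lambda_N^2-\ell_N(D)^2$.

### Main theorem

By a *proper Banach functional space* (PBFS) we mean a Banach space $\mathcal F\ne\{0\}$ of real functions on $\mathbf X$ whose closed unit ball $B$ satisfies $\mathbf c:=\sup_{f\in B,\,x\in\mathbf X}|f(x)|<\infty$. The convexity assumption behind (1) is that, for all $\epsilon\in(0,2]$,

$$
\delta_{\mathcal F}(\epsilon):=\inf_{\substack{\|f\|=\|g\|=1\\ \|f-g\|=\epsilon}}\Bigl(1-\Bigl\|\frac{f+g}2\Bigr\|\Bigr)\ \ge\ \frac{(\epsilon/2)^p}{p}. \tag{2}
$$

A *binary martingale* $F_0,\dots,F_N$ in $B$ starts at a fixed point. At step $n$ one chooses, depending on the past, an object $x_n$ and a representation $F_{n-1}=tg+(1-t)h$ with $g,h\in B$ and $t\in[0,1]$. Then $F_n$ is $g$ with probability $t$ and $h$ otherwise. Define

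$$
w_N:=\sup\Bigl(\frac1N\,\mathbb E\sum_{n=1}^N\bigl(F_n(x_n)-F_{n-1}(x_n)\bigr)^2\Bigr)^{1/2},
$$

where the supremum is over all binary martingales in $B$. Clearly $0<w_N\le w_1=\mathbf c$.

**Theorem 1.** *Let $\mathcal F$ be a PBFS.*

*(a) There is a prediction algorithm with $\mu_n\in[-Y,Y]$ such that, for all $N$ and all $D\in\mathcal F$,*

$$
\Lambda_N^2\le\min\bigl(\ell_N(D)+w_N\|D\|,\ Y\bigr)^2+Y^2\,\frac{11+8\ln N}{N}. \tag{3}
$$

*(b) Fix $N$ and $d>0$. For every $a>0$ there is an algorithm such that, for arbitrary real labels and all $D$ with $\|D\|\le d$,*

$$
\Lambda_N^2\le(1+1/a)\,\ell_N(D)^2+(1+a)\,w_N^2d^2. \tag{4}
$$

*Whatever $\mathcal F$, $N$ and $d$, this assertion becomes false if $w_N$ is replaced by a smaller non-negative number.*

*(c) Fix $N$ and $d>0$ with $r:=w_Nd\le Y$. There is an algorithm such that $R_N(D)\le2Yr-r^2$ for all $D$ with $\|D\|\le d$.*

**Proposition 1.** *Let $p\in[2,\infty)$ and $q:=p/(p-1)$. If (2) holds, then*

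$$
w_N\le\mathbf c\,\bigl(q^{1/p}N^{-1/p}+\sqrt2\,N^{-1/2}\bigr).
$$

*If $\mathcal F$ is linearly isometric to a subspace of an $L^p$ space, then $w_N\le\mathbf cN^{-1/p}$.*

For all $\ell,r\ge0$ we have $\min(\ell+r,Y)^2-\ell^2\le2Yr$. Hence, under exactly the assumptions of [17],

$$
R_N(D)\le2Y\mathbf c\|D\|\bigl(q^{1/p}N^{-1/p}+\sqrt2\,N^{-1/2}\bigr)+Y^2\,\frac{11+8\ln N}{N}.
$$

This is smaller than (1) for all $N$ and $D$, because $q^{1/p}\le\sqrt2$ and $11+8\ln N\le12\sqrt N$. The leading coefficient $2q^{1/p}$ is about $2.29$ for $p=3$ and $2.15$ for $p=4$.

The next corollary shows that no coefficient below $2$ is possible, since $L^p$ spaces satisfy (2) (see [17], §4). We do not know whether (2) alone suffices for the coefficient $2$.

**Corollary 1.** *Let $\mathbf X=\mathbb N$, $\mathcal F=L^p(\mathbb N)$, $p\in[2,\infty)$, and $0<d\le YN^{1/p}$. The minimax value of $\sup_{\|D\|\le d}R_N(D)$ is exactly*

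$$
2YdN^{-1/p}-d^2N^{-2/p}.
$$

**Proof.** The upper bound follows from Theorem 1(c) and Proposition 1. For the lower bound put $r:=dN^{-1/p}$ and take $\ell\in[0,Y-r]$. Reality plays $x_n:=n$ and $y_n:=\pm(\ell+r)$, choosing the sign so that $y_n\mu_n\le0$. Let $D(n):=r\operatorname{sign}y_n$ for $n\le N$ and $D(n):=0$ otherwise. Then $\|D\|=d$, $\ell_N(D)=\ell$ and $\Lambda_N\ge\ell+r$. It remains to take $\ell=Y-r$. ∎

The same argument shows that, in this space, the first term of (3) is attained at every loss level $\ell\le Y-r$.

### Classes without convexity

We use the sequential fat-shattering dimension of [12]. A *tree* of depth $m$ assigns an object $x_i$ and a threshold $s_i\in\mathbb R$ to each string of signs $\omega_1\dots\omega_{i-1}$, $1\le i\le m$. A class $\mathcal C$ of rules *$\epsilon$-shatters* the tree if, for each $\omega\in\{\pm1\}^m$, some $f_\omega\in\mathcal C$ satisfies

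$$
\omega_i\bigl(f_\omega(x_i)-s_i\bigr)\ge\epsilon,\qquad i=1,\dots,m,
$$

along the path $\omega$. Let $\operatorname{fat}_\epsilon(\mathcal C)$ be the supremum of the depths of such trees, with $\operatorname{fat}_\epsilon(\emptyset):=-1$.

Call $\mathcal C$ *$(A,p)$-tame* if its elements are bounded by $A$ in absolute value and $\operatorname{fat}_\epsilon(\mathcal C)\le(A/\epsilon)^p$ for all $\epsilon>0$. A *$p$-tame family* is an increasing family $(\mathcal C_A)_{A>0}$ in which each $\mathcal C_A$ is $(A,p)$-tame. There are two main examples.

- If the unit ball of a PBFS is $(A_1,p)$-tame, take $\mathcal C_A:=\{f:A_1\|f\|\le A\}$.
- If a single class $\mathcal C$ is $(A_1,p)$-tame, take $\mathcal C_A:=\mathcal C$ for $A\ge A_1$ and $\mathcal C_A:=\emptyset$ otherwise.

From now on $C,C_0,C_1$ denote positive constants depending only on $p$. The value of $C$ may change from one occurrence to the next.

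**Theorem 2.** *Let $p>2$ and let $(\mathcal C_A)$ be a $p$-tame family. There is a prediction algorithm with $\mu_n\in[-Y,Y]$ such that, for all $N$, $A$ and $D\in\mathcal C_A$,*

$$
R_N(D)\le C\Bigl(r\,\ell_N(D)+r^2+Y^2\,\frac{\ln(2N)}N\Bigr),\qquad r:=AN^{-1/p}. \tag{5}
$$

To compare assumptions, recall the sequential entropy of [11]. A *$\beta$-cover* of $\mathcal C$ on a tree of depth $m$ is a set of real-valued trees $v$ such that, for every $f\in\mathcal C$ and every path, some $v$ has $\frac1m\sum_i(f(x_i)-v_i)^2\le\beta^2$ along that path.

**Proposition 2.** *Let $p\ge2$.*

*(a) If a PBFS has $w_N\le A_1N^{-1/p}$ for all $N$, its unit ball is $(A_1,p)$-tame. In particular, under (2) one can take $A_1=2\sqrt2\,\mathbf c$.*

*(b) Suppose that, for a constant $K$, some algorithm guarantees $R_N(D)\le KY(\|D\|+Y)N^{-1/p}$ for all $N$ and all $D$ in a PBFS. Then the unit ball is $(A_1,p)$-tame for some $A_1$.*

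*(c) Suppose a class of $[-1,1]$-valued rules has, on every tree and for every $\beta>0$, a $\beta$-cover of size at most $\exp(\beta^{-p})$. Then it is $(6,p)$-tame.*

For a PBFS, (5) implies a bound of the form (1). This is immediate when $\ell_N(D)\le Y$ and $r\le Y$. In the other cases use $\Lambda_N^2\le Y^2+CY^2\ln(2N)/N$, which follows from (5) with $D=0$. In view of (b), therefore, tameness is necessary and sufficient for a bound of the form (1) when $p>2$. Any such bound, however obtained, can be upgraded to (5).

By (c), for the classes considered in [11] and fixed $Y$, the total regret is

$$
O\Bigl(\sqrt{L^*N^{1-2/p}}+N^{1-2/p}\Bigr),\qquad L^*:=N\ell_N(D)^2,
$$

without advance knowledge of $L^*$ or $N$. This answers the question in Remark 1 of [11].

### Sobolev and Hölder spaces

Let $s\in(0,1/2)$ and $P\in(1/s,\infty]$. The unit ball of $W^{s,P}([0,1])$, defined as in [17], has metric entropy $O(\epsilon^{-1/s})$ in the uniform norm [2, 7]. The $2^m$ functions that $\epsilon$-shatter a tree of depth $m$ are $2\epsilon$-separated in this norm. So the ball is tame with $p=1/s$.

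Theorem 2 thus gives a regret term of order $\ell_N(D)N^{-s}+N^{-2s}$. The known worst-case order is $N^{-s}$ [6, 8, 11]. The orders obtained in [17] are $N^{-1/P}$ for $P<\infty$ and $N^{-s+\epsilon}$ for $P=\infty$.

## 3 Faster rates for a stochastic Reality

### Noise and bias

Let $(\mathcal G_n)$ be a filtration such that $x_n$ is $\mathcal G_{n-1}$-measurable and $y_n$ is $\mathcal G_n$-measurable. The rule $D$ may be fixed, or it may be random with each $D(x_n)$ being $\mathcal G_{n-1}$-measurable. Put

$$
\theta_n:=\mathbb E(y_n\mid\mathcal G_{n-1}),\qquad
\Delta_N(D):=\Bigl(\frac1N\sum_{n=1}^N(\theta_n-D(x_n))^2\Bigr)^{1/2}.
$$

As in [17], §3, we make a measurability assumption: the guesses of the trackers in §6 are measurable functions of the objects. It is unnecessary if each $x_n$ takes only countably many values, in particular if the objects are deterministic.

Define

$$
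\psi(r,\ell,\Delta):=r\,\ell^{2/p}\Delta^{1-2/p}+\bigl(r^p\ell^2\bigr)^{2/(p+2)}+r^2.
$$

**Theorem 3.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm of Theorem 2 satisfies*

$$
R_N(D)\le C\Bigl(\psi\bigl(AN^{-1/p},\ell_N(D),\Delta_N(D)\bigr)+Y^2\,\frac{\ln(2N/\delta)}N\Bigr) \tag{6}
$$

*for all $N$ and all $A$ such that $D\in\mathcal C_A$.*

For a deterministic Reality $\Delta_N(D)=\ell_N(D)$, and we recover (5). By Lemma 1 below, the algorithms of Theorems 1(a) and 2 can be merged at an extra cost of $2Y^2(\ln2)/N$.

For the lower bound we need the space to be rich enough. Say that a PBFS *interpolates with constants $(b,p)$* if, for every $m$, there are $z_1,\dots,z_m\in\mathbf X$ at which every pattern of values $\pm1$ is taken by some $f$ with $\|f\|\le m^{1/p}/b$.

**Theorem 4.** *Let $\mathcal F$ interpolate with constants $(b,p)$, $p>2$. Suppose $0\le\Delta\le\ell\le Y$ and $YN^{-1/2}\le bd\le YN^{1/p}$. For every prediction algorithm there are a fixed $D$ with $\|D\|\le d$ and a stochastic Reality, with deterministic objects, such that $\ell_N(D)\le\ell$ and $\Delta_N(D)\le\Delta$ surely, and*

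$$
\mathbb E\,R_N(D)\ge\frac1{4050}\,\psi\bigl(bdN^{-1/p},\ell,\Delta\bigr).
$$

The space $L^p(\mathbb N)$ interpolates with $b=1$. The spaces $W^{s,P}([0,1])$ above interpolate with $p=1/s$. Indeed, the piecewise linear interpolant of signs at the points $i/m$, extended as a constant on $[0,1/m]$, satisfies $|f|\le1$ and $|f(x)-f(x')|\le2\min(1,m|x-x'|)$. Its norm is therefore $O(m^s)$.

Integrating (6) over $\delta$ gives a bound in expectation. So in all these spaces $\psi$ is the minimax expected regret, up to a constant factor and an additive $O(Y^2\ln(2N)/N)$. The case $\Delta=\ell$ shows that (5) is optimal in the same sense. The labels in Theorem 4 may be dependent, and we do not claim optimality for i.i.d. examples.

### Filtering

Let each $e_n$ be $\mathcal G_{n-1}$-measurable. By Hoeffding's lemma,

$$
\mathbb E\bigl(\exp((y_n-\theta_n)e_n/Y^2)\mid\mathcal G_{n-1}\bigr)\le\exp\bigl(e_n^2/(2Y^2)\bigr).
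$$

Markov's inequality then shows that, for each $N$, with probability at least $1-\delta$,

$$
2\sum_{n=1}^N(y_n-\theta_n)e_n\le\sum_{n=1}^Ne_n^2+2Y^2\ln\frac1\delta. \tag{7}
$$

**Corollary 2.** *Suppose $D\in\mathcal C_A$ and $\theta_n=D(x_n)$ for all $n$. For each $N$, with probability at least $1-\delta$,*

$$
\frac1N\sum_{n=1}^N(\mu_n-\theta_n)^2\le C\Bigl(\Bigl(\frac{A^p\ell_N(D)^2}{N}\Bigr)^{2/(p+2)}+A^2N^{-2/p}+Y^2\,\frac{\ln(2N/\delta)}N\Bigr).
$$

**Proof.** The left-hand side equals $R_N(D)+\frac2N\sum_n(y_n-\theta_n)(\mu_n-\theta_n)$. Apply (6), and (7) with $e_n:=(\mu_n-\theta_n)/2$, each with $\delta/2$ in place of $\delta$, and rearrange. ∎

For signals that are Hölder of order $s<1/2$, this replaces the $N^{-s+\epsilon}$ of [17], §3, by $N^{-2s/(2s+1)}$. The latter is the classical estimation rate. Here it is attained by an algorithm that also has the optimal worst-case order.

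## 4 Martingales and trees

### Proof of Proposition 1

We telescope powers of the norm along a martingale, an idea due to Pisier [10]. For $f=tg+(1-t)h$ put

$$
\sigma:=\sqrt{t(1-t)}\,\|g-h\|,\qquad G_k:=t\|g\|^k+(1-t)\|h\|^k-\|f\|^k,\quad k\in\{2,p\}.
$$

At each step of a binary martingale, the conditional variance of $F_n(x_n)$ is at most $\mathbf c^2\sigma^2$. The expected sum of $G_k$ over the $N$ steps is $\mathbb E\|F_N\|^k-\|F_0\|^k\le1$. By Jensen's inequality, the root mean square of $G_k^{1/k}$, taken over the steps and the sample space, is at most $N^{-1/k}$. By Minkowski's inequality it therefore suffices to prove

$$
\sigma\le G_p^{1/p}\ \text{ in }L^p,\qquad\qquad \sigma\le(qG_p)^{1/p}+(2G_2)^{1/2}\ \text{ under (2)}. \tag{8}
$$

For real $u,v$ we have

$$
t|u|^p+(1-t)|v|^p\ge\bigl(tu^2+(1-t)v^2\bigr)^{p/2}\ge|tu+(1-t)v|^p+\bigl(t(1-t)\bigr)^{p/2}|u-v|^p.
$$

The second step uses $tu^2+(1-t)v^2=(tu+(1-t)v)^2+t(1-t)(u-v)^2$. Integration gives the first part of (8).

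Now assume (2) and, by symmetry, $0<t\le1/2$. Put

$$
\alpha:=\|g\|,\quad\beta:=\|h\|,\quad\eta:=\|f\|,\quad m:=t\alpha+(1-t)\beta\ge\eta,\quad\rho:=\min(\alpha,\beta,\eta).
$$

Let $\epsilon:=\|g/\alpha-h/\beta\|$ if $\rho>0$, and $\epsilon:=0$ otherwise. Shrinking $g$ and $h$ radially to norm $\rho$ shows that

$$
\|g-h\|\le(\alpha-\rho)+(\beta-\rho)+\rho\epsilon\le|\alpha-\beta|+2(m-\eta)+\rho\epsilon.
$$

Also

$$
G_2=t(1-t)(\alpha-\beta)^2+m^2-\eta^2\ge t(1-t)(\alpha-\beta)^2+(m-\eta)^2.
$$

Since $2\sqrt{t(1-t)}\le1$, these two displays give

$$
\sigma\le(2G_2)^{1/2}+\sqrt{t(1-t)}\,\rho\epsilon.
$$

It remains to bound the last term when $\rho>0$. Write

$$
f=t\rho\Bigl(\frac g\alpha+\frac h\beta\Bigr)+(t\alpha-t\rho)\frac g\alpha+\bigl((1-t)\beta-t\rho\bigr)\frac h\beta.
$$

All coefficients are non-negative, so (2) gives $\eta\le m-2t\rho(\epsilon/2)^p/p$. Hence

$$
G_p\ge m^p-\eta^p\ge p\rho^{p-1}(m-\eta)\ge2t(\rho\epsilon/2)^p.
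$$

With $z:=1-2t$,

$$
\frac{(4t(1-t))^{p/2}}{2t}=(1+z)(1-z^2)^{p/2-1}\le q,
$$

because the middle expression is maximized over $[0,1]$ at $z=1/(p-1)$, where $1+z=q$. Thus $(\sqrt{t(1-t)}\,\rho\epsilon)^p\le qG_p$, which proves (8). ∎

### Proof of Proposition 2

In each part, consider an $\epsilon$-shattered tree of depth $m\ge1$.

(a) Let $\omega$ be uniformly distributed and $F_i:=\mathbb E(f_\omega\mid\omega_1,\dots,\omega_i)$. Given the past, the two equally likely values of $F_i(x_i)$ differ by at least $2\epsilon$. So $\epsilon\le w_m\le A_1m^{-1/p}$. Boundedness follows from $\mathbf c=w_1\le A_1$.

(b) All thresholds satisfy $|s_i|\le\mathbf c$. Put $t:=Y/(4\mathbf c)$. Reality descends the tree, playing $y_i:=ts_i+\omega_iY/2$ with $\omega_i$ chosen so that $|y_i-\mu_i|\ge Y/2$. For $D:=tf_\omega$,

$$
|y_i-D(x_i)|=Y/2-t|f_\omega(x_i)-s_i|\le Y/2-t\epsilon.
$$

Therefore $Yt\epsilon/2\le R_m(D)\le KY(t+Y)m^{-1/p}$. We can take $A_1:=\max(\mathbf c,\,2K(1+4\mathbf c))$.

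(c) Write $[u]_\epsilon$ for $u$ clipped to $[-\epsilon,\epsilon]$, and take an $(\epsilon/2)$-cover. Along any path $\omega$ we have $[f_\omega(x_i)-s_i]_\epsilon=\omega_i\epsilon$. Since clipping is a contraction, some $v$ in the cover satisfies

$$
\sum_{i=1}^m\omega_i[v_i-s_i]_\epsilon\ge m\epsilon/2.
$$

For fixed $v$ and uniform $\omega$, this event has probability at most $e^{-m/8}$ by the Hoeffding–Azuma inequality. So the cover has at least $e^{m/8}$ elements, and $m\le8(2/\epsilon)^p\le(6/\epsilon)^p$. ∎

## 5 Proof of Theorem 1

### The interval algorithm

Fix $N$, $d$ and $a$. On the ball $dB$ define $V_0:=0$ and

$$
V_k(f):=\sup\Bigl\{t(1-t)\bigl(g(x)-h(x)\bigr)^2+tV_{k-1}(g)+(1-t)V_{k-1}(h)\Bigr\}.
$$

The supremum is over $x\in\mathbf X$ and representations $f=tg+(1-t)h$ with $g,h\in dB$ and $t\in[0,1]$. Unwinding the recursion gives $\sup_fV_N(f)=Nw_N^2d^2$. The use of extremal functions of martingale inequalities as potentials follows [5, 10, 14].

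Put $L_n(f):=\sum_{i\le n}(y_i-f(x_i))^2$ and

$$
\Phi_n:=\sup_{f\in dB}\bigl(V_{N-n}(f)-L_n(f)/a\bigr),\qquad H_n(f):=V_{N-n}(f)-L_{n-1}(f)/a.
$$

> **Interval algorithm.** Parameters: $N,d,a$.
>
> FOR $n=1,\dots,N$:
> 1. Read $x_n$.
> 2. For $f\in dB$, let $I_f:=\{\mu:(f(x_n)-\mu)^2\le\Phi_{n-1}-H_n(f)\}$.
> 3. Output the midpoint $\mu_n$ of $\bigcap_fI_f$.
> 4. Read $y_n$.
>
> END FOR.

We must check that the intersection is non-empty. The definition of $V_{N-n+1}$ and the convexity of $L_{n-1}$ give, for all $g,h\in dB$ and $t\in[0,1]$,

$$
tH_n(g)+(1-t)H_n(h)+t(1-t)\bigl(g(x_n)-h(x_n)\bigr)^2\le\Phi_{n-1}. \tag{9}
$$

Taking $g=h$ shows that $I_g$ is a non-empty compact interval centred at $g(x_n)$.

Suppose $I_g$ and $I_h$ are disjoint. A point $\mu$ strictly between them can be written as $tg(x_n)+(1-t)h(x_n)$. Since it lies in neither interval,

$$
\begin{aligned}
t(1-t)\bigl(g(x_n)-h(x_n)\bigr)^2&=t\bigl(g(x_n)-\mu\bigr)^2+(1-t)\bigl(h(x_n)-\mu\bigr)^2\\
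&>\Phi_{n-1}-tH_n(g)-(1-t)H_n(h),
\end{aligned}
$$

contradicting (9). Pairwise intersecting compact intervals have a common point, so the algorithm is well defined.

### Merging algorithms

We use the following property of Vovk's Aggregating Algorithm ([16]; see also [18], Lemma 1 and the comment after it).

**Lemma 1.** *Suppose countably many prediction algorithms are given positive weights $v_i$ with $\sum_iv_i\le1$. There is an algorithm with predictions in $[-Y,Y]$ whose total loss, at every time and for every $i$, exceeds that of algorithm $i$ by at most $2Y^2\ln(1/v_i)$.*

The given algorithms may predict outside $[-Y,Y]$, since clipping their outputs only reduces their losses. An algorithm designed for horizon $N$ is understood to predict $0$ afterwards.

### Proof proper

*Part (b), upper bound.* By the choice of $\mu_n$,

$$
\begin{aligned}
\Phi_n&=\sup_f\bigl(H_n(f)-(y_n-f(x_n))^2/a\bigr)\\
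&\le\Phi_{n-1}-\min_{u\in\mathbb R}\bigl((u-\mu_n)^2+(y_n-u)^2/a\bigr)
=\Phi_{n-1}-\frac{(y_n-\mu_n)^2}{1+a}.
\end{aligned}
$$

Sum over $n$ and use $\Phi_0=Nw_N^2d^2$ and $\Phi_N\ge-L_N(D)/a$. This gives (4).

*Part (b), optimality.* By scaling we may take $d=1$. Suppose (4) is attainable for every $a$ with $w$ in place of $w_N$. Take any binary martingale in $B$ and put

$$
\eta_n:=F_n(x_n)-F_{n-1}(x_n),\qquad W^2:=\frac1N\,\mathbb E\sum_n\eta_n^2.
$$

Let Reality play the martingale's objects and the labels $y_n:=(1+a)\eta_n$, and let $D:=F_N$. The labels are martingale differences, so $\mathbb E\Lambda_N^2\ge(1+a)^2W^2$. Since $\mathbb E\,\eta_nD(x_n)=\mathbb E\,\eta_n^2$,

$$
\mathbb E\,\ell_N(D)^2\le(1+a)^2W^2-2(1+a)W^2+\mathbf c^2\le a^2W^2+\mathbf c^2.
$$

Taking expectations in (4) and dividing by $1+a$ gives $W^2\le w^2+\mathbf c^2/a$. Letting $a\to\infty$ and taking the supremum over martingales, we get $w\ge w_N$.

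*Part (c).* If $r=Y$, predict $0$. Otherwise run the interval algorithm with $a:=Y/r-1$ and output $\beta\mu_n$, where $\beta:=a/(1+a)$. By convexity,

$$
(y_n-\beta\mu_n)^2\le\beta(y_n-\mu_n)^2+(1-\beta)y_n^2.
$$

By (4), the regret is at most $ar^2+Y^2/(1+a)=2Yr-r^2$.

*Part (a).* Give weight $1/2$ to the algorithm that always predicts $0$. For each $N$ and $i,j\in\{1,\dots,N\}$, give weight $1/(2N^3(N+1))$ to the interval algorithm with horizon $N$, radius $d:=iY/(Nw_N)$ and $a:=j/i$. Merge these algorithms by Lemma 1.

Write $\ell:=\ell_N(D)$ and $r:=w_N\|D\|$. If $\ell+r\ge Y$, comparison with the zero algorithm gives (3). Otherwise choose the smallest $i,j\ge1$ with $r\le iY/N$ and $\ell\le jY/N$. By (4), the corresponding algorithm has average loss at most

$$
\bigl((i+j)Y/N\bigr)^2\le(\ell+r+2Y/N)^2\le(\ell+r)^2+8Y^2/N.
$$

Merging adds at most $2Y^2\ln(4N^4)/N$, and $8+2\ln4<11$. ∎

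## 6 Proof of Theorems 2 and 3

### Trackers

The following construction is a version of Littlestone's standard optimal algorithm [9], turned into a pool of experts as in [1, 12].

**Lemma 2.** *Let $V$ be a non-empty subset of an $(A,p)$-tame class, $x\in\mathbf X$ and $\epsilon>0$. There is a number $s=s_\epsilon(V,x)$ such that each of*

$$
V^{+1}:=\{f\in V:f(x)\ge s+\epsilon\},\qquad V^{-1}:=\{f\in V:f(x)\le s-\epsilon\}
$$

*has smaller $\operatorname{fat}_{\epsilon/2}$ than $V$.*

**Proof.** Let $k:=\operatorname{fat}_{\epsilon/2}(V)$ and

$$
u:=\sup\bigl\{t:\operatorname{fat}_{\epsilon/2}\{f\in V:f(x)\ge t\}=k\bigr\}\in[-A,A].
$$

Put $s:=u-\epsilon/2$. The claim for $V^{+1}$ holds because $s+\epsilon>u$. Since $s<u$, the set $\{f\in V:f(x)\ge s\}$ shatters a tree of depth $k$ at scale $\epsilon/2$. If $V^{-1}$ did too, we could join the two trees under a root with object $x$ and threshold $s-\epsilon/2$. This would give $\operatorname{fat}_{\epsilon/2}(V)\ge k+1$. ∎

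Set also $s_\epsilon(\emptyset,x):=0$ and $V^0:=V$. The *$\epsilon$-tracker* for a class $\mathcal C$ is driven by a *control sequence* $\omega\in\{-1,0,1\}^N$. It starts with $V:=\mathcal C$. On round $n$ it outputs the *guess* $s_\epsilon(V,x_n)$ and then replaces $V$ by $V^{\omega_n}$. It never looks at the labels.

### The chain algorithm

We add up exponentially weighted predictors, one for each scale, as Gaillard and Gerchinovitz [6] do. We correct the trackers at random times, an idea taken from the fractional covers of [3]. Clipping the difference between adjacent scales allows us to bound the regret in terms of the algorithm's own loss.

The parameters are an $(A,p)$-tame class $\mathcal C$, a horizon $N$, a number $\tau>0$, and an integer $J\ge0$ with $2^{Jp}\le N$. For $j=0,\dots,J$ put

$$
\epsilon_j:=2^{-j}A,\qquad m_j:=2^{jp},\qquad\lambda_j:=\frac{\sqrt{m_j/N}}{\epsilon_j\tau}.
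$$

For $j\ge1$, let $s_{j,n}$ be the guess of the $\epsilon_j$-tracker on round $n$, regarded as a function of its control sequence. Let $P_j$ be the law under which its controls are independent and take each of the values $\pm1$ with probability $m_j/(4N)$. Put $P:=\prod_{j=1}^JP_j$, $s_{0,n}:=0$ and

$$
g_{j,n}:=[s_{j,n}-s_{j-1,n}]_{3\epsilon_j},
$$

where the brackets denote clipping, as in §4.

> **Chain algorithm.** Parameters: $\mathcal C,A,N,J,\tau$.
>
> FOR $n=1,\dots,N$:
> 1. Read $x_n$.
> 2. For $j=1,\dots,J$, let $h_{j,n}$ be the mean of $g_{j,n}$ under the law whose density with respect to $P$ is proportional to $\exp\bigl(\lambda_j\sum_{i<n}\xi_ig_{j,i}\bigr)$.
> 3. Output $\mu_n:=\sum_{j=1}^Jh_{j,n}$.
> 4. Read $y_n$ and put $\xi_n:=y_n-\mu_n$.
>
> END FOR.

The next result is deterministic. Its last term is the correlation of the residuals of $D$ with one small sequence that does not depend on the labels.

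**Proposition 3.** *Let $p>2$, $r:=AN^{-1/p}$ and $\epsilon:=\epsilon_J$. With each rule $D$ one can associate numbers $e_1,\dots,e_N$, where $e_n$ is determined by $(\mathcal C,A,N,J)$ and $(x_i,D(x_i))_{i\le n}$, so that the following holds. If $D\in\mathcal C$, then*

$$
\frac1N\sum_{n=1}^Ne_n^2\le C\epsilon^2. \tag{10}
$$

*If, in addition, $\tau\ge\ell_N(D)+C_1\epsilon$, the chain algorithm satisfies*

$$
R_N(D)\le C\tau\epsilon\,(r/\epsilon)^{p/2}+C\epsilon^2+\frac2N\sum_{n=1}^N\bigl(y_n-D(x_n)\bigr)e_n. \tag{11}
$$

*For $J=0$ the first term on the right can be omitted.*

**Proof.** For $J=0$ we have $\mu_n=0$, and $e_n:=D(x_n)$ has the required properties. Let $J\ge1$, fix the examples, and put

$$
\pi:=m_J/N=(r/\epsilon)^p\le1.
$$

Say that tracker $j$ *errs* on round $n$ if $|D(x_n)-s_{j,n}|\ge\epsilon_j$. Define a law $Q_j$ of its controls sequentially. If the tracker errs, its control is $\operatorname{sign}(D(x_n)-s_{j,n})$ with probability $\pi$ and $0$ otherwise. If it does not err, the control is $0$. Put

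$$
Q:=\prod_{j=1}^JQ_j,\qquad z_n:=\sum_{j=1}^Jg_{j,n},\qquad e_n:=D(x_n)-\mathbb E_Qz_n.
$$

Then $e_n$ depends only on the stated quantities.

Suppose $D\in\mathcal C$. Under $Q_j$ the rule $D$ never leaves the tracker's set $V$. By Lemma 2, there are at most $(2A/\epsilon_j)^p=2^pm_j$ non-zero controls. Each error produces one with probability $\pi$, so the expected number of errors is at most $2^pm_j/\pi$.

*Accuracy.* If no tracker errs on round $n$, no clipping occurs and $|D(x_n)-z_n|\le\epsilon$. If $j$ is the smallest index of an erring tracker, then $\sum_{i<j}g_{i,n}=s_{j-1,n}$, and so

$$
|D(x_n)-z_n|\le\epsilon_{j-1}+\sum_{i\ge j}3\epsilon_i\le8\epsilon_j.
$$

By Jensen's inequality,

$$
\frac1N\sum_ne_n^2\le\epsilon^2+\sum_{j=1}^J64\epsilon_j^2\,\frac{2^pm_j}{m_J}
=\epsilon^2\Bigl(1+2^{p+6}\sum_{j=1}^J2^{-(J-j)(p-2)}\Bigr).
$$

As $p>2$, this proves (10).

*Relative entropy.* In $\ln(Q_j(\omega)/P_j(\omega))$, a non-zero control contributes $\ln(4m_J/m_j)$. A zero control contributes at most $-\ln(1-m_j/(2N))\le m_j/N$. Hence

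$$
K_j:=\mathrm{KL}(Q_j\,\|\,P_j)\le2^pm_j\ln\frac{4m_J}{m_j}+m_j\le Cm_j(J-j+1).
$$

Set $K_0:=0$.

*Exponential weights.* Let $Z_j:=\mathbb E_P\exp(\lambda_j\sum_{n\le N}\xi_ng_{j,n})$. The $g_{j,n}$ depend only on trackers $j-1$ and $j$, and $|g_{j,n}|\le3\epsilon_j$. Therefore

$$
\lambda_j\sum_n\xi_n\mathbb E_Qg_{j,n}-K_{j-1}-K_j\ \le\ \ln Z_j\ \le\ \lambda_j\sum_n\xi_nh_{j,n}+\frac92\lambda_j^2\epsilon_j^2N\Lambda_N^2.
$$

The left inequality is Jensen's. The right one is Hoeffding's lemma applied on each round. Substituting $\lambda_j$,

$$
\frac1N\sum_n\xi_n\bigl(\mathbb E_Qg_{j,n}-h_{j,n}\bigr)\le C(J-j+1)\,\epsilon_j\sqrt{m_j/N}\,\bigl(\tau+\Lambda_N^2/\tau\bigr).
$$

Now $\epsilon_j\sqrt{m_j/N}=\epsilon\sqrt\pi\,2^{-(J-j)(p/2-1)}$, so summing over $j$ gives

$$
\frac1N\sum_n\xi_n\bigl(\mathbb E_Qz_n-\mu_n\bigr)\le C_0\,\epsilon\sqrt\pi\,\bigl(\tau+\Lambda_N^2/\tau\bigr). \tag{12}
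$$

*Square loss.* Put $u^2:=\frac1N\sum_n(D(x_n)-\mu_n)^2$. Then

$$
R_N(D)=\frac2N\sum_n\xi_n\bigl(\mathbb E_Qz_n-\mu_n\bigr)+\frac2N\sum_n\xi_ne_n-u^2.
$$

Take $C_1:=8C_0$. By (12), the inequality $\Lambda_N^2\le2\ell_N(D)^2+2u^2$, and the assumption on $\tau$, the first term is at most $6C_0\tau\epsilon\sqrt\pi+u^2/2$. Since $\xi_n=(y_n-D(x_n))+(D(x_n)-\mu_n)$, the second term is at most

$$
\frac2N\sum_n\bigl(y_n-D(x_n)\bigr)e_n+\frac{u^2}2+\frac2N\sum_ne_n^2.
$$

The multiples of $u^2$ cancel, and (10) yields (11). ∎

### Proof proper

Give weight $1/2$ to the zero algorithm. For $N\ge1$, $k,i\in\mathbb Z$ and $J\ge0$ with $2^{Jp}\le N$, take the chain algorithm with $A=2^kY$, $\mathcal C=\mathcal C_A$ and $\tau=2^iY$. Give it weight

$$
v(N,k,J,i):=\frac{2^{-|k|-J-|i|}}{36N(N+1)}.
$$

The weights sum to at most $1$. Merge all these algorithms by Lemma 1.

Fix $N$, $A$ and $D\in\mathcal C_A$, and write $\ell:=\ell_N(D)$ and $r:=AN^{-1/p}$. The regret of the zero algorithm is at most $\min(Y^2-\ell^2,\,2YA)$. This gives both (5) and (6) if $\ell\ge Y$, $r\ge Y$ or $A\le Y/N$. In the remaining case round $A$ up to the form $2^kY$, which changes the claimed bounds by a factor of at most $4$.

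Let $\epsilon_*\ge r$, to be chosen below. Take the largest $J\ge0$ with $\epsilon_J\ge\epsilon_*$, or $J=0$ if there is none. Then $2^{Jp}\le N$ and $\epsilon_J\le2\epsilon_*$. Take $\tau=2^iY$ between $\ell+C_1\epsilon_J$ and twice that number. Each of $|k|$, $J$ and $|i|$ is at most $C\ln(2N)$. Proposition 3 and Lemma 1 now give $\frac1N\sum_ne_n^2\le C\epsilon_*^2$ and

$$
R_N(D)\le C\Bigl(\ell\epsilon_*(r/\epsilon_*)^{p/2}+\epsilon_*^2+Y^2\,\frac{\ln(2N)}N\Bigr)+\frac2N\sum_n\bigl(y_n-D(x_n)\bigr)e_n. \tag{13}
$$

Taking $\epsilon_*:=r$ and applying the Cauchy–Schwarz inequality to the last term proves Theorem 2.

For Theorem 3, note that for each fixed $(N,k,J)$ the number $e_n$ is $\mathcal G_{n-1}$-measurable. Apply (7) to each of these sequences, with $\delta\,v(N,k,J,0)$ in place of $\delta$. With probability at least $1-\delta$ all the resulting inequalities hold. On this event we may choose $\epsilon_*$ depending on the data.

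Write $\Delta:=\Delta_N(D)$ and split $y_n-D(x_n)=(y_n-\theta_n)+(\theta_n-D(x_n))$. Using (7) for the first part and the Cauchy–Schwarz inequality for the second, we turn (13) into

$$
R_N(D)\le C\Bigl(\ell\epsilon_*(r/\epsilon_*)^{p/2}+\Delta\epsilon_*+\epsilon_*^2+Y^2\,\frac{\ln(2N/\delta)}N\Bigr). \tag{14}
$$

If $\Delta\ge\ell$ or $r\ge\ell$, then $r\ell\le\psi(r,\ell,\Delta)$, and (6) follows from (5). Otherwise put

$$
\gamma:=(r^p\ell^2)^{1/(p+2)},\qquad\epsilon_*:=\min\bigl(r(\ell/\Delta)^{2/p},\ \gamma\bigr)\ge r,
$$

with $\ell/0:=\infty$. Then $\Delta\epsilon_*\le r\ell^{2/p}\Delta^{1-2/p}$ and $\epsilon_*^2\le\gamma^2$. The first term in (14) equals $r\ell^{2/p}\Delta^{1-2/p}$ or $\gamma^2$, according to where the minimum is attained. This proves (6). ∎

## 7 Proof of Theorem 4

Put $r:=bdN^{-1/p}\le Y$ and $\psi:=\psi(r,\ell,\Delta)$. Reality will choose $D$ at random before the game, and $\theta_n$ will be computed conditionally on this choice. Conditioning on the choice with the largest expected regret then gives a fixed $D$.

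If $r\ge\ell$, use $N$ interpolation points and let $x_n:=z_n$ and $y_n:=D(z_n):=\pm r$, with independent uniform signs. Then $\ell_N(D)=\Delta_N(D)=0$ and $\mathbb ER_N(D)\ge r^2\ge\psi/3$.

Suppose $r<\ell$. The assumption $bd\ge YN^{-1/2}$ shows that $\gamma:=(r^p\ell^2)^{1/(p+2)}$ satisfies $\max(r,\ell N^{-1/2})\le\gamma\le\ell$. Put

$$
t:=\max(\Delta,\gamma),\quad k:=\lceil\ell^2/t^2\rceil\le N,\quad\kappa:=k^{-1/2},\quad H:=\frac\ell2,\quad\alpha:=\frac{r(\ell/t)^{2/p}}{15}.
$$

We have $t/\sqrt2\le\ell\kappa\le t$ and $r(\ell/\gamma)^{2/p}=\gamma$. It follows that

$$
\alpha\le\frac t{15}\le\frac{H\kappa}5,\qquad\alpha\le rk^{1/p},\qquad\psi\le45\alpha t. \tag{15}
$$

Form $m:=\lfloor N/k\rfloor$ blocks of $k$ rounds; they cover at least half of the game. In block $i$ the object is $z_i$, the labels are $\pm H$, and $D(z_i)=\alpha\omega_i$ for a uniform sign $\omega_i$. Different blocks are independent. By (15), $D$ can be chosen with $\|D\|\le\alpha m^{1/p}/b\le d$.

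On any remaining rounds Reality plays $(z_1,D(z_1))$, which contributes non-negative regret. On all rounds $|y_n-D(x_n)|\le H+\alpha\le\ell$.

By (15), it suffices to make the expected regret on each round of a block at least $\alpha t/45$, while keeping $|\theta_n-D(x_n)|\le\Delta$. Consider one block, with sign $\omega$ and labels $H\eta_1,\dots,H\eta_k$.

*The case $t=\gamma$.* Given $\omega$, let the labels be independent with mean $\alpha\omega$, so that $\theta_n=D(x_n)$. Let $P_\pm$ be the laws of the earlier labels of the block given $\omega=\pm1$. By Le Cam's two-point argument, the expected regret on the current round is

$$
\mathbb E(\mu_n-\alpha\omega)^2\ge\alpha^2\sum\min(P_+,P_-)\ge\frac{\alpha^2}2\Bigl(\sum\sqrt{P_+P_-}\Bigr)^2\ge\frac{\alpha^2}2\Bigl(1-\frac{\alpha^2}{H^2}\Bigr)^k\ge\frac{\alpha^2}3.
$$

The last step uses $k\alpha^2/H^2\le1/25$. In this case $\alpha=t/15$, so $\alpha^2/3=\alpha t/45$.

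*The case $t=\Delta$.* We arrange for the labels to look like pure noise to Predictor and to have a small bias given $\omega$. Let $S_j:=\eta_1+\dots+\eta_j$, and give $(\omega,\eta_1,\dots,\eta_k)$ the probability

$$
2^{-k-1}\Bigl(1+\frac\omega2\sin(\kappa S_k)\Bigr).
$$

Marginally, $\omega$ is uniform and the $\eta_j$ are independent uniform signs. Summing out the later signs gives

$$
\mathbb E(\eta_j\mid\omega,\eta_1,\dots,\eta_{j-1})=\frac{\frac\omega2(\cos\kappa)^{k-j}\,\sin\kappa\,\cos(\kappa S_{j-1})}{1+\frac\omega2(\cos\kappa)^{k-j+1}\sin(\kappa S_{j-1})}.
$$

This is at most $\kappa$ in absolute value. Hence $|\theta_n-D(x_n)|\le H\kappa+\alpha\le\Delta$.

By the symmetry among the $\eta_j$ and the case $j=1$ of the last display,

$$
\mathbb E\,\omega\eta_j=\tfrac12\sin\kappa\,(\cos\kappa)^{k-1}\ge\tfrac12\cdot\tfrac56\kappa\cdot\Bigl(1-\frac1{2k}\Bigr)^{k-1}\ge\frac\kappa5.
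$$

On each round Predictor's expected loss is at least $H^2$, while that of $D$ is at most $H^2-2\alpha H\kappa/5+\alpha^2$. By (15), the difference is at least $\alpha H\kappa/5\ge\alpha t/15$. ∎
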